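# The Sharp Berry–Esseen Rate of the Dependent Wild Bootstrap for Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependent wild bootstrap multiplies the $T$ cross-sections of a panel by an $\ell$-dependent random sequence. Gao, Peng and Yan bound the Kolmogorov distance between the bootstrap law of the panel sum and the normal law with the same variance by $O_P(\sqrt{\ell/T})$, and suggest that this rate is optimal. We show that under their dependence and fourth-moment conditions, imposed uniformly in the sample size, the sharp rate is $\ell/T+T^{-1/2}$. It becomes $\ell/T+(NT)^{-1/2}$ when the cross-sectional total is a sum of $N$ independent series that each satisfy those conditions. No smoothness of the data or the multipliers is assumed, and random signs attain both terms. For symmetric $\pm1$ multipliers we also find the exact constant when the first term dominates. The results follow from a bound of Klartag–Sodin type, free of logarithms, for summands with a dependency graph and random weights that may be discrete and weakly dependent.

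## 1 Introduction

Consider a centred panel $\{u_{it}\mid i\in[N],\,t\in[T]\}$ that may be correlated over both indices. With $\mathbb N=NT$, write

$$
\overline U_t=\frac1{\sqrt N}\sum_{i=1}^Nu_{it},\qquad S_{\mathbb N}=\frac1{\sqrt T}\sum_{t=1}^T\overline U_t,\qquad S^*_{\mathbb N}=\frac1{\sqrt T}\sum_{t=1}^T\overline U_t\,\xi_t ,
$$

where $\{\xi_t\}$ is an $\ell$-dependent sequence drawn by the researcher. The dependent wild bootstrap (DWB) of Shao (2010) estimates the law of $S_{\mathbb N}$ by the conditional law of $S^*_{\mathbb N}$. Its variance $s_{\mathbb N}^{*2}=E^*[S_{\mathbb N}^{*2}]$ is a kernel estimator of $s^2_{\mathbb N}=E[S_{\mathbb N}^2]$. Whatever the bootstrap does beyond estimating this variance is measured by

$$
\Delta_{\mathbb N}=\sup_{w\in\mathbb R}\left|{\Pr}^*(S^*_{\mathbb N}\le w)-\Psi(w/s^*_{\mathbb N})\right|, \tag{1.1}
$$

where $\Psi$ is the standard normal distribution function.

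Gao, Peng and Yan (2023; GPY below) prove in their Theorem 2.2(2) that $\Delta_{\mathbb N}=O_P(\sqrt{\ell/T})$. They regard this rate as unimprovable, because the multipliers are strongly correlated over stretches of length $\ell$. The rate equals the order of the standard deviation of $s_{\mathbb N}^{*2}$, so it cannot separate the two sources of bootstrap error. Three questions arise. (i) Is $\sqrt{\ell/T}$ the true order of $\Delta_{\mathbb N}$? (ii) Does a large cross-section help? (iii) How much does the distribution of the multipliers matter? The last question has practical content. Gaussian multipliers give $\Delta_{\mathbb N}=0$, but Nishi and Yamagata (2026) propose dependent two-point multipliers, prove their first-order validity, and report good size control with signs.

Two literatures bear on these questions. The first gives Berry–Esseen bounds under local dependence (Shergin, 1980; Janisch and Lehéricy, 2024; Cai, Shao and Zhang, 2026). GPY apply Shergin's bound conditionally on the data. Such bounds hold for all weights, including equal ones, and cannot exploit the randomness of the data.

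The second studies sums with random weights. For $n$ independent summands with bounded fourth moments and weights uniform on the sphere, Klartag and Sodin (2012) found that the average Kolmogorov distance is $O(1/n)$. Bobkov, Chistyakov and Götze (2020) obtain $O(\log n/n)$ for symmetric, uncorrelated summands under a second-order correlation condition, and Bobkov, Chistyakov and Götze (2023) give lower bounds. Dedecker, Merlevède and Peligrad (2024) and Dedecker et al. (2025) treat martingale differences, also with logarithmic factors. These results do not cover (1.1). There the summands $\xi_t$ are correlated over a growing range, and the weights $\overline U_t$ are dependent, possibly discrete, and have only four moments.

In this paper we show that, under the conditions of GPY with uniform constants, the sharp rate for $\Delta_{\mathbb N}$ is

$$
\frac{\ell}{T}+\frac1{\sqrt{dT}} . \tag{1.2}
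$$

Here $d$ is the number of independent series that make up $\overline U_t$, in the sense of Assumption 1. One can always take $d=1$, and $d=N$ for the weakly dependent linear panels of GPY. The rate (1.2) is $o(\sqrt{\ell/T})$ whenever $\ell\to\infty$ and $\ell/T\to0$. We give an example attaining both terms. When the first term dominates, it is attained for every data process in the class by all multipliers with a fixed two-point marginal law. We also show that the fourth moment of the multipliers cannot be replaced by a lower one.

The form of (1.2) can be guessed from the third moment $T^{-3/2}\sum_{r,s,t}\overline U_r\overline U_s\overline U_tE[\xi_r\xi_s\xi_t]$. Its $O(T\ell^2)$ nonzero terms have random signs, which suggests fluctuations of order $\ell/T$ around a mean of order $(dT)^{-1/2}$. The proof instead computes the mean square of the bootstrap characteristic function, integrating over the data first.

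Section 2 states the results and Section 3 concludes. Appendix A proves the main results, using lemmas proved in Appendix B.

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. For a matrix, $|\cdot|$ is the spectral norm and $|\cdot|_1$ the largest absolute column sum. The operators $E^*$ and $\Pr^*$ condition on the data. We put $\psi=\Psi'$ and read $\Psi(\cdot/0)$ as the point mass at zero. Constants $c,C>0$ may change from line to line, and depend only on the bound $K$ and the kernel $a$ introduced below.

## 2 The Setup and Asymptotic Theory

### 2.1 The Setup

Limits are taken as $T\to\infty$. The integers $N,d,\ell$ and all distributions may vary with $T$, while $K$ and $a$ are fixed.

**Assumption 1.** *$\overline U_t=d^{-1/2}\sum_{j=1}^dv_{jt}$, where $v_{jt}=g_j(\varepsilon_{jt},\varepsilon_{j,t-1},\dots)$ has mean zero. The random vectors $\varepsilon_{jt}$ are independent over $(j,t)$ and identically distributed over $t$. Let $v^*_{jt}$ be obtained by replacing $(\varepsilon_{js})_{s\le0}$ with an independent copy. Then*

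$$
\sum_{t\ge0}(1+t)^2\max_j\|v_{jt}-v_{jt}^*\|_4\le K,\qquad \sigma_u^2:=\sum_{h\in\mathbb Z}E[\overline U_0\overline U_h]\ge 1/K .
$$

With $d=1$ this is Assumption 1 of GPY, with bounds uniform in $N$, together with their requirement of a positive long-run variance. No cross-sectional independence is then imposed, since $\varepsilon_{1t}$ may contain the innovations of all units.

**Example 1.** Let $U_t=(u_{1t},\dots,u_{Nt})^\top=\sum_{k\ge0}B_k\varepsilon_{t-k}$. Suppose that $|B_k|_1=O(\rho^k)$ with $\rho<1$, and that the i.i.d. vectors $\varepsilon_t$ have independent centred entries with bounded fourth moments. This includes Example 1.2 of GPY. If $\sigma_u^2$ is bounded away from zero, Assumption 1 holds with $d=N$ and $v_{jt}=\sum_k(1_N^\top B_k)_j\,\varepsilon_{j,t-k}$.

**Assumption 2.** *The sequence $\{\xi_t\}$ is $\ell$-dependent and independent of the innovations, with $E\xi_t=0$, $E\xi_t^4\le K$ and $E[\xi_t\xi_s]=a((t-s)/\ell)$. The kernel $a$ is even, Lipschitz on $[-1,1]$ and zero outside, with $a(0)=1$. Also, $\ell\to\infty$ and $\ell/T\to0$.*

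This is Assumption 2 of GPY, with the fourth moment bounded uniformly in $T$.

**Example 2.** Give each integer a uniform mark and a fair sign, all independent. Let $\xi_t$ be the sign with the smallest mark in $\{t,\dots,t+\ell-1\}$. These $\pm1$ multipliers satisfy Assumption 2 with the positive definite kernel $a(x)=(1-|x|)/(1+|x|)$ on $[-1,1]$. The vectors $\xi$ and $-\xi$ have the same law.

### 2.2 The Rate of the DWB Method

**Theorem 2.1.** *Under Assumptions 1 and 2, for all large $T$,*

$$
\|\Delta_{\mathbb N}\|_2\le C\left(\frac\ell T+\frac1{\sqrt{dT}}\right).
$$

*If $E\xi_t^8\le K$, the same bound holds when $S^*_{\mathbb N}$ and $s^*_{\mathbb N}$ are computed from $\overline U_t-T^{-1}\sum_s\overline U_s$.*

For the bandwidths $\ell\asymp T^{1/3}$ and $\ell\asymp T^{1/5}$ recommended by GPY, their rates are $T^{-1/3}$ and $T^{-2/5}$. Theorem 2.1 gives $T^{-1/2}$ in both cases. In Example 1 with $N\ge T$, it gives $T^{-2/3}$ and $T^{-4/5}$.

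**Corollary 2.1.** *Under Assumptions 1 and 2,*

$$
\sup_w\left|{\Pr}^*(S^*_{\mathbb N}\le w)-\Pr(S_{\mathbb N}\le w)-\Psi\Big(\frac w{s^*_{\mathbb N}}\Big)+\Psi\Big(\frac w{s_{\mathbb N}}\Big)\right|=O_P\left(\frac\ell T+\frac1{\sqrt{dT}}\right).
$$

Up to $o_P(\sqrt{\ell/T})$, the bootstrap error is therefore the error of estimating the variance. Once the kernel and bandwidth are fixed, no choice of multipliers within Assumption 2 changes it at order $\sqrt{\ell/T}$.

GPY's Theorem 2.2(3) states a version for $|S_{\mathbb N}|$ with remainder $O_P(\ell/T)$. The second term of our remainder cannot be dropped there. If the $u_{it}$ are independent signs and the multipliers are Gaussian, $\Pr(|S_{\mathbb N}|\le w)$ has jumps of order $(NT)^{-1/2}$ while the other terms are continuous. That statement thus fails for $N=o(T/\ell^2)$. The same jumps contradict their Theorem 2.1(2) for $N=o(T/\log^{10}T)$. Neither result is used here.

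### 2.3 Lower Bounds and Edgeworth Expansion

Define

$$
\kappa_\xi=\frac3{\ell T}\operatorname{Var}\Big(\sum_{t=1}^T\xi_t^2\Big)-6\int_{-1}^1a^2(x)\,dx .
$$

This quantity tends to zero for Gaussian multipliers and equals $-6\int a^2$ for $\pm1$ multipliers.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold with $E\xi_t^6\le K$. For all large $T$:*

1. *If $|\kappa_\xi|\ge1/K$, or if $\xi_t\in\{-1,1\}$, then $E\Delta_{\mathbb N}\ge c\,\ell/T$.*
2. *If $\min_t|E\xi_t^3|\ge1/K$, then $\|\Delta_{\mathbb N}\|_2\ge c\,\ell/T-C(dT)^{-1/2}$.*
3. *If $\xi_t\in\{-1,1\}$ and the $v_{jt}$ are independent fair signs, then $E\Delta_{\mathbb N}\ge c\{\ell/T+(dT)^{-1/2}\}$.*

The third result, with Example 2, shows that Theorem 2.1 is sharp for every $d$ and every bandwidth in Assumption 2. The first two hold for all data satisfying Assumption 1. A standardized two-point law is either a fair sign or skewed. Hence multipliers with a fixed two-point marginal law always have $\|\Delta_{\mathbb N}\|_2\asymp\ell/T$ when $d\ell^2/T\to\infty$.

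For symmetric multipliers the leading term can be identified. Put $\chi(w)=(w^3-3w)\psi(w)$.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold with $E\xi_t^{12}\le K$, and let $\xi$ and $-\xi$ have the same law. Then*

$$
\left\|\sup_w\left|{\Pr}^*(S^*_{\mathbb N}\le w)-\Psi\Big(\frac w{s^*_{\mathbb N}}\Big)+\frac{\kappa_\xi\,\ell}{24\,T}\,\chi\Big(\frac w{\sigma_u}\Big)\right|\right\|_2=o\Big(\frac\ell T\Big)+O\Big(\frac1{\sqrt{dT}}\Big).
$$

*In particular, if also $\xi_t\in\{-1,1\}$ and $d\ell^2/T\to\infty$, then*

$$
\frac T\ell\,\Delta_{\mathbb N}\to_P\frac14\max_w|\chi(w)|\int_{-1}^1a^2(x)\,dx\approx0.1376\int_{-1}^1a^2(x)\,dx .
$$

The expansion needs no Cramér condition, and the limit depends on the kernel alone.

The next result shows that the gain over $\sqrt{\ell/T}$ requires more than the three moments used in Shergin's bound.

**Proposition 2.1.** *Let $2<p<4$, and let the $\overline U_t$ be i.i.d. $N(0,1)$. There are multipliers satisfying Assumption 2, with the Bartlett kernel and with the bound on $E\xi_t^4$ replaced by a uniform bound on $E|\xi_t|^p$, such that $E\Delta_{\mathbb N}\ge c(\ell/T)^{(p-2)/2}$ for all large $T$.*

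### 2.4 On General Multipliers

Theorems 2.1–2.3 follow from a finite-sample result that needs neither stationarity nor an ordering of the multipliers. A graph on $[n]$ is a *dependency graph* of $(\xi_t)$ if the subvectors indexed by two disjoint sets are independent whenever no edge joins the sets.

**Assumption 3.** *$V_1,\dots,V_n$ are centred functions of independent random elements $\varepsilon_1,\dots,\varepsilon_n$. With $\mathscr F_{t,m}=\sigma(\varepsilon_b:|b-t|<m)$,*

$$
\max_t\|V_t-E[V_t\mid\mathscr F_{t,m}]\|_4\le\lambda_m,\qquad\sum_{m\ge0}(1+m)^2\lambda_m\le K .
$$

**Assumption 4.** *The vector $\xi\in\mathbb R^n$ is centred and independent of $(\varepsilon_b)$, with $E\xi_t^4\le K$. It has a dependency graph with all degrees less than $D$. The sum $S^*=n^{-1/2}\sum_tV_t\xi_t$ satisfies $\sigma^2:=E[S^{*2}]\ge1/K$.*

Define $s^*$ and $\Delta$ from $S^*$ as in (1.1). Let $\Sigma=E[VV^\top]$, let $\zeta\sim N(0,E[\xi\xi^\top])$, and let $\xi'$ be an independent copy of $\xi$. Put

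$$
\kappa=\frac{3\{\operatorname{Var}(\xi^\top\Sigma\xi)-\operatorname{Var}(\zeta^\top\Sigma\zeta)\}}{n^2\sigma^4},\qquad\tau^2=\frac{E(\xi^\top\Sigma\xi')^3}{n^3\sigma^6},\qquad\eta=\frac Dn .
$$

The expression for $\tau^2$ is nonnegative by (A.4) below. Finally, let $\delta_n=0$ if $V$ is a Gaussian vector, and $\delta_n=n^{-1/2}$ otherwise.

**Theorem 2.4.** *Under Assumptions 3 and 4:*

1. *$\|\Delta\|_2\le C(\eta+\delta_n)$. If $E\xi_t^8\le K$, this also holds with $V_t-n^{-1}\sum_sV_s$ in place of $V_t$.*
2. *If $E\xi_t^6\le K$, then $E\Delta\ge c|\kappa|-C(\eta^{3/2}+\delta_n^2)$ and $\|\Delta\|_2\ge c\tau-C(\eta^{5/4}+\delta_n)$.*
3. *If $E\xi_t^{12}\le K$ and $\xi$ has the same law as $-\xi$, then*
$$
\Big\|\sup_w\Big|{\Pr}^*(S^*\le w)-\Psi(w/s^*)+\frac\kappa{24}\chi(w/\sigma)\Big|\Big\|_2\le C(\eta^{3/2}+\delta_n).
$$

Since $\Delta$ is invariant to the scale of $V$, the case $V\sim N(0,I_n)$ is that of spherical weights. The first result then extends the Klartag–Sodin rate $1/n$ to $D/n$ for any dependency graph. Replacing spherical weights by weights satisfying Assumption 3 costs only an additive $n^{-1/2}$, whatever the value of $D$.

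## 3 Conclusion

Under Assumptions 1 and 2, the DWB distribution is normal up to an error of order $\ell/T+(dT)^{-1/2}$, and this order cannot be lowered. The first term comes from the skewness and kurtosis of the multipliers. The second is absent for Gaussian data. Both are smaller than the order $\sqrt{\ell/T}$ at which the variance estimator fluctuates. We have not treated bootstrap samples built from regression residuals, or statistics that are studentized afresh in each replication.

## Appendix A

### A.1 Outline, Notation and Useful Bounds

The mean square of the bootstrap characteristic function involves the data only through the real part of their own characteristic function. Lemmas B.1–B.4 show that replacing the data by Gaussian data changes this real part by about $1/n$. Lemma B.5 treats Gaussian data.

Several tools are borrowed. Expansion in the inner product of two independent copies follows Bobkov, Chistyakov and Götze (2023), who also obtain lower bounds for vectors of constant length. Conditioning on all innovations outside separated blocks follows Jirak (2016). The differential equation in Lemma B.3 is the method of Tikhomirov (1980), with neighbourhoods as in Barbour, Karoński and Ruciński (1989).

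Except in the proofs of the results of Sections 2.2 and 2.3, we work under Assumptions 3 and 4.

**Dependence of the data.** For $j\le m$ we have $\|V_t-E[V_t\mid\mathscr F_{t,m}]\|_4\le2\lambda_j$. After doubling $K$, we may thus assume that $\lambda_m$ is nonincreasing. Then

$$
\lambda_m\le C(1+m)^{-3},\qquad\sum_{j\ge0}8^j\lambda_{2^j}\le C,\qquad|\Sigma_{st}|\le C(1+|s-t|)^{-3}. \tag{A.1}
$$

The last bound holds because $\mathscr F_{s,m}$ and $\mathscr F_{t,m}$ are independent for $m=\lceil|s-t|/2\rceil$. In particular, $|\Sigma|\le C$ and $\sigma\le C$. We rescale $\xi$ so that $\sigma=1$.

**Dependence of the multipliers.** If centred variables $Z_1,\dots,Z_n$ have a dependency graph with degrees less than $D'$, then for $p\ge2$,

$$
\Big\|\sum_tZ_t\Big\|_p\le C_p\sqrt{nD'}\,\max_t\|Z_t\|_p . \tag{A.2}
$$

To see this, colour the graph with $D'$ colours as in Janson (2004). Apply the Marcinkiewicz–Zygmund inequality within each colour and the Cauchy–Schwarz inequality across colours.

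For $w\in\mathbb R^n$ put

$$
S(w)=n^{-1/2}\sum_tw_tV_t,\qquad w^\circ=n^{-1/2}\Sigma^{1/2}w,
$$

so that $E[S(w)^2]=\|w^\circ\|^2$. Take $\zeta$ independent of the data. It has the same dependency graph as $\xi$. Let $\nu$ be the law of $\xi^\circ$ minus the law of $\zeta^\circ$, and let $\mu$ be the sum of these laws. Every polynomial of degree at most two has $\nu$-integral zero. Write

$$
\alpha=\|y\|^2-1,\qquad\alpha'=\|z\|^2-1,\qquad\beta=y^\top z .
$$

Double integrals are over $(y,z)$.

Split the quadratic forms defining $\alpha$ and $\beta$ according to the lag $h$ in $\Sigma_{t,t+h}$. The summands at each lag have a dependency graph with degrees less than $4D$. If $E|\xi_t|^p\le C$ with $p\in\{4,6,12\}$, then (A.1) and (A.2) give

$$
\int|\alpha|^{p/2}d\mu\le C\eta^{p/4},\qquad\iint|\beta|^p\,d\mu\,d\mu\le C\eta^{p/2}. \tag{A.3}
$$

Moreover, $|E[\xi\xi^\top]|\le CD$, and at most $CnD^2$ of the bounded numbers $E[\xi_r\xi_s\xi_t]$ are nonzero. Hence

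$$
\Big|\int yy^\top d\mu\Big|\le C\eta,\qquad\tau=\Big\|\int y^{\otimes3}d\nu\Big\|\le C\eta . \tag{A.4}
$$

Also $\kappa=3\int\alpha^2d\nu=O(\eta)$. Theorem 2.4 is therefore trivial unless $\eta$ is below a small constant, which we assume. Since $\eta\ge1/n$, this makes $n$ large.

**Characteristic functions.** Define

$$
H(x)=E^*e^{\mathrm ixS(\xi)}-E^*e^{\mathrm ixS(\zeta)}=E^*e^{\mathrm ixS^*}-e^{-x^2s^{*2}/2},\qquad A_k(x)=\int y^{\otimes k}e^{-x^2\|y\|^2/2}\,d\nu .
$$

Expanding $e^{xx'\beta}$ gives

$$
G(x,x'):=\iint e^{-\|xy-x'z\|^2/2}\,d\nu\,d\nu=\sum_{k\ge0}\frac{(xx')^k}{k!}\langle A_k(x),A_k(x')\rangle. \tag{A.5}
$$

The interchange is valid because the absolute values of the terms under the integral sum to at most one.

Call a random vector *admissible* if it equals $xY+x'Z$ with $1\le x^2+x'^2\le8$, where $Y$, $Z$ and the data are independent, and each of $Y,Z$ has the law of $\xi$ or of $\zeta$. Put

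$$
\mathcal E(x)=\delta_n^2x^4e^{-cx^2}+\delta_n^3+\eta^4 .
$$

Apply Lemma B.4 to the vectors $Y$ and $Y-Z$. For $|x|\le c/\delta_n$ this gives

$$
\operatorname{Re}EH(x)=A_0(x)+O(\mathcal E(x)),\qquad E|H(x)|^2=G(x,x)+O(\mathcal E(x)). \tag{A.6}
$$

Applied to $xY-x'Z$ at frequency one, it gives

$$
\operatorname{Re}E[H(x)\overline{H(x')}]=G(x,x')+O(\delta_n^2+\eta^4),\qquad x,x'\in[1,2]. \tag{A.7}
$$

### A.2 Proofs of Main Results

**Proof of Theorem 2.4.**

(1) and (3). For part 1 put $r=\eta+\delta_n$ and $Q=\widehat Q=0$. For part 3 put $r=\eta^{3/2}+\delta_n$ and $Q=-\kappa\chi/24$, whose Fourier–Stieltjes transform is $\widehat Q(x)=\kappa x^4e^{-x^2/2}/24$. Let $M=c/r$. By (A.6), for $|x|\le M$,

$$
E|H(x)-\widehat Q(x)|^2=G(x,x)-A_0(x)^2+\{A_0(x)-\widehat Q(x)\}^2+O(\mathcal E(x)).
$$

In both cases Lemma B.5 yields

$$
\|H(x)-\widehat Q(x)\|_2\le C\big(r|x|e^{-cx^2}+r^{4/3}\big).
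$$

The left side is also at most $C|x|$, since $|H(x)|\le2|x|s^*$ and $\|s^*\|_2=1$. Using this second bound for $|x|\le r$, we obtain

$$
\int_{-M}^M\|H(x)-\widehat Q(x)\|_2\,\frac{dx}{|x|}\le Cr+Cr^{4/3}\log(1/r)\le Cr . \tag{A.8}
$$

Esseen's smoothing inequality (Feller, 1971, XVI.3, Lemma 2), applied conditionally on the data, gives

$$
\sup_w|{\Pr}^*(S^*\le w)-\Psi(w/s^*)-Q(w)|\le\frac1\pi\int_{-M}^M|H(x)-\widehat Q(x)|\frac{dx}{|x|}+\frac CM\Big\{1+\min\Big(M,\frac1{s^*}\Big)\Big\}.
$$

The minimum may be inserted because the left side is bounded. By Markov's inequality, Lemma B.4 and (B.1), for $0<x\le M$,

$$
\Pr(s^*\le1/x)\le e^{1/2}Ee^{-x^2s^{*2}/2}=e^{1/2}E\cos(xS(\zeta))\le C(e^{-cx^2}+r^2). \tag{A.9}
$$

Thus $E\min(M,1/s^*)^2\le C\int_0^Mx(e^{-cx^2}+r^2)\,dx\le C$. Minkowski's inequality and (A.8) prove both bounds.

Subtracting the sample mean from $V$ amounts to replacing $\xi,\zeta$ by $\Pi\xi,\Pi\zeta$, where $\Pi=I_n-n^{-1}1_n1_n^\top$. The proof of part 1 uses the dependency graph only through (A.3) with $p=4$, (A.4) and Lemma B.1. All three survive when $E\xi_t^8\le K$:

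- The bounds (A.4) persist because $|\Pi|=1$.
- By (A.2), $n^{-1}1_n^\top W$ and $n^{-1}1_n^\top\Sigma W$ have $L^8$ norm $O(\sqrt\eta)$ for admissible $W$. Hence $\|y\|^2$ and $\beta$ change by $O(\eta)$ in $L^4$, and (A.3) persists after rescaling by $1+O(\eta)$.
- The quantities $p_b(W)$ and $q_b(W)$ of Appendix B change by at most $C|n^{-1}1_n^\top W|$. This is below $c_0/2$ with probability $1-O(\eta^4)$, so Lemma B.1 persists with $c_0/2$.

(2). Fix a smooth probability density $\omega$ supported in $[1,2]$, and put $\mathcal I=\int\omega(x)H(x)\,dx$. The Fourier transform of $\omega$ has finite total variation, so integration by parts gives $|\mathcal I|\le C\Delta$. By (A.6) and Lemma B.5(2),

$$
\operatorname{Re}E\mathcal I=\frac\kappa{24}\int\omega(x)x^4e^{-x^2/2}dx+O(\eta^{3/2}+\delta_n^2).
$$

This proves the first inequality.

After integration against $\omega(x)\omega(x')$, every term of (A.5) is nonnegative. Keeping $k=3$ and using (A.7),

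$$
E|\mathcal I|^2\ge\frac16\Big\|\int\omega(x)x^3A_3(x)\,dx\Big\|^2-C(\delta_n^2+\eta^4).
$$

For $x\in[1,2]$ we have $|e^{-x^2\|y\|^2/2}-e^{-x^2/2}|\le2|\alpha|$. By the Cauchy–Schwarz inequality and (A.3),

$$
\Big\|A_3(x)-e^{-x^2/2}\int y^{\otimes3}d\nu\Big\|^2\le4\iint|\beta^3\alpha\alpha'|\,d\mu\,d\mu\le C\eta^{5/2}.
$$

The second inequality follows from the expression for $\tau$ in (A.4). ∎

**Proof of Theorem 2.1.** List $v_{11},\dots,v_{1T},v_{21},\dots,v_{dT}$ as $V_1,\dots,V_n$, with $n=dT$. List the innovations in the same order, after merging $(\varepsilon_{js})_{s\le1}$ into one element for each $j$. Jensen's inequality gives

$$
\|v_{jt}-E[v_{jt}\mid\varepsilon_{jt},\dots,\varepsilon_{j,t-m+1}]\|_4\le\|v_{jm}-v_{jm}^*\|_4 .
$$

So Assumption 3 holds with $\lambda_m=2\max_j\|v_{jm}-v^*_{jm}\|_4$.

Attach the multiplier $\xi_t$ to every $v_{jt}$, and join two positions if their dates differ by at most $\ell$. Then $S^*=S^*_{\mathbb N}$, $D=d(2\ell+1)$ and $\eta=(2\ell+1)/T$. Put $\gamma_h=E[\overline U_0\overline U_h]$. By (A.1), $|\gamma_h|\le C(1+|h|)^{-3}$, and therefore

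$$
\sigma^2=\sum_{|h|<T}(1-|h|/T)\,a(h/\ell)\,\gamma_h=\sigma_u^2+O(1/\ell).
$$

Thus Assumption 4 holds for large $T$, and Theorem 2.4(1) applies. ∎

**Proof of Theorems 2.2 and 2.3.** We keep the preceding construction and evaluate $\kappa$ and $\tau$. Assumption 2 implies

$$
\|\xi_{t+h}-\xi_t\|_2\le C\sqrt{|h|/\ell}. \tag{A.10}
$$

Put $R_h=T^{-1}\sum_{t\le T-|h|}\xi_t\xi_{t+|h|}$, so that $\|\xi^\circ\|^2=\sum_h\gamma_hR_h$. By (A.2), $R_h$ has standard deviation $O(\sqrt\eta)$ uniformly in $h$. For fixed $h$, interpolation between (A.10) and the sixth-moment bound gives

$$
\|\xi_t(\xi_{t+h}-\xi_t)\|_2\le\|\xi_t\|_6\|\xi_{t+h}-\xi_t\|_3\to0
$$

uniformly in $t$. Hence $R_h-R_0$ has standard deviation $o(\sqrt\eta)$. By dominated convergence, so does $\|\xi^\circ\|^2-\sigma_u^2R_0$. The same argument applies to $\zeta$, and

$$
\operatorname{Var}\Big(T^{-1}\sum_t\zeta_t^2\Big)=\frac2{T^2}\sum_{s,t}a^2\Big(\frac{t-s}\ell\Big)=\frac{2\ell}T\Big\{\int a^2+o(1)\Big\}.
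$$

It follows that $\kappa=\{\kappa_\xi+o(1)\}\ell/T$. Since $\eta^{3/2}+1/n=o(\ell/T)$ and $\sigma/\sigma_u\to1$, parts 2 and 3 of Theorem 2.4 give Theorem 2.2(1) and Theorem 2.3.

For Theorem 2.2(2), put $m_{\mathbf t}=E[\xi_{t_1}\xi_{t_2}\xi_{t_3}]$ for $\mathbf t\in[T]^3$, and $m_{\mathbf t}=0$ elsewhere. Then

$$
T^3\sigma^6\tau^2=\sum_{\mathbf h\in\mathbb Z^3}\gamma_{h_1}\gamma_{h_2}\gamma_{h_3}\sum_{\mathbf t}m_{\mathbf t}m_{\mathbf t+\mathbf h}.
$$

The array $m$ is bounded and has $O(T\ell^2)$ nonzero entries. For fixed $\mathbf h$, (A.10) gives $m_{\mathbf t+\mathbf h}-m_{\mathbf t}=O(\ell^{-1/2})$ for all of them except $O(\ell^2)$ near the boundary. The right side is therefore $\sigma_u^6\sum m_{\mathbf t}^2+o(T\ell^2)$. By (A.10) again, $|m_{\mathbf t}|\ge1/(2K)$ when $t_1,t_2,t_3\in[T]$ lie within $c\ell$ of each other. Hence $\tau\ge c\ell/T$, and Theorem 2.4(2) applies.

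In Theorem 2.2(3), $S^*_{\mathbb N}$ takes values in $n^{-1/2}\mathbb Z$, so it puts no mass on $(0,n^{-1/2})$. Thus $\Delta_{\mathbb N}\ge cn^{-1/2}$ on the event $0<s^*_{\mathbb N}\le2$. This event has probability at least $3/4-o(1)$, by $E[s^{*2}_{\mathbb N}]=1$ and (A.9). Combine this with Theorem 2.2(1). ∎

**Proof of Corollary 2.1.** By Theorem 2.1, it suffices to show that $\sup_w|\Pr(S_{\mathbb N}\le w)-\Psi(w/s_{\mathbb N})|\le Cn^{-1/2}$. For one stationary series this is due to Jirak (2016). We check the version needed here.

We have $S_{\mathbb N}=S(1_n)$. Truncate $V$ as in the proof of Lemma B.4. The numbers $p_b(1_n)\le q_b(1_n)$ are bounded, and $n^{-1}\sum_bp_b(1_n)^2=\sigma_u^2+o(1)$. Hence $1_n$ is regular for a small enough $c_0$. Apply Lemma B.3 with $R=1/n$ and undo the truncation. For $|x|\le c\sqrt n$ this gives

$$
|Ee^{\mathrm ixS_{\mathbb N}}-e^{-s_{\mathbb N}^2x^2/2}|\le C\big(n^{-1/2}|x|^3e^{-cx^2}+n^{-3/2}\big).
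$$

The left side is also at most $C|x|$. Esseen's inequality completes the proof. ∎

**Proof of Proposition 2.1.** Put $\theta=(\ell/T)^{(p-2)/2}$. Take independent variables $Z_j\sim N(0,1)$ and $B_j\in\{-1,0,1\}$, with $\Pr(B_j=1)=\Pr(B_j=-1)=\theta/(2T)$. Set

$$
\xi_t=\ell^{-1/2}\sum_{j=t}^{t+\ell-1}\big(\sqrt{1-4\theta}\,Z_j+2\sqrt T\,B_j\big).
$$

These multipliers have the Bartlett kernel. Rosenthal's inequality gives $E|\xi_t|^p\le C\{1+\theta(T/\ell)^{p/2-1}\}\le C$.

Let $R=T^{-1}\sum\xi_t^2$ and $R'=T^{-1}\sum\zeta_t^2$. Both have mean one. With probability at least $c\theta$, some $B_j$ with $\ell\le j\le T$ is nonzero. The first such term contributes to $\xi/\sqrt T$ a vector of length $2$ with an independent fair sign. Hence $\Pr(R\ge4)\ge c\theta$.

The function $e^{-w^2/2}$ has total variation $2$, and its mean under $N(0,v)$ is $(1+v)^{-1/2}$. Therefore

$$
2E\Delta_{\mathbb N}\ge E(1+R)^{-1/2}-E(1+R')^{-1/2}\ge c\Pr(R\ge4)-C\operatorname{Var}(R')\ge c\theta-C\ell/T .
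$$

The middle step compares the strictly convex function $(1+v)^{-1/2}$ with its tangent at $v=1$. Since $\ell/T=o(\theta)$, the result follows. ∎

## Appendix B

### B.1 Notation and Definitions

Let $\mathcal P_b=E[\,\cdot\mid\varepsilon_1,\dots,\varepsilon_b]-E[\,\cdot\mid\varepsilon_1,\dots,\varepsilon_{b-1}]$. For nonrandom $w\in\mathbb R^n$, define the seminorms

$$
p_b(w)=\sqrt n\,\|\mathcal P_bS(w)\|_2,\qquad q_b(w)=2\sum_t\lambda_{|t-b|}|w_t| .
$$

The $\sigma$-field $\mathscr F_{t,|t-b|}$ does not involve $\varepsilon_b$. Hence

$$
\|\mathcal P_bS(w)\|_4\le\big\|S(w)-E[S(w)\mid\varepsilon_{b'},\,b'\ne b]\big\|_4\le n^{-1/2}q_b(w).
$$

In particular $p_b\le q_b$. Also $\|w^\circ\|^2=n^{-1}\sum_bp_b(w)^2$.

Given $c_0\in(0,1)$, call an index $b$ *good* if $p_b(w)\ge c_0$ and $q_b(w)\le1/c_0$. Call $w$ *regular* if it has at least $c_0n$ good indices. A regular vector satisfies $\|w^\circ\|^2\ge c_*:=c_0^3$.

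Write $V_t=\sum_{j\ge0}V_{t,j}$, where

$$
V_{t,0}=E[V_t\mid\mathscr F_{t,1}],\qquad V_{t,j}=E[V_t\mid\mathscr F_{t,2^j}]-E[V_t\mid\mathscr F_{t,2^{j-1}}]\quad(j\ge1).
$$

By (A.1), $\vartheta_j:=\max_t\|V_{t,j}\|_4$ satisfies $\sum_j8^j\vartheta_j\le C$. We say that $V$ has *range* $m$ if $m\le n/4$ is a power of two and each $V_t$ is $\mathscr F_{t,m}$-measurable.

### B.2 Preliminary Lemmas

**Lemma B.1.** *There is $c_0$, depending only on $K$, such that every admissible $W$ is regular with probability at least $1-C\eta^4$. Consequently,*

$$
\mu\{\|y\|^2<c_*\}+(\mu\otimes\mu)\{\|y-z\|^2<c_*\}\le C\eta^4. \tag{B.1}
$$

**Lemma B.2.** *Let $V$ have range $m$, let $w$ be regular, and let $|x|\le c\sqrt n$. For every integrable complex function $Z$ of at most $10m$ consecutive innovations,*

$$
|E[Ze^{\mathrm ixS(w)}]|\le C\,E|Z|\,\exp\{-c\min(x^2,n/m)\}.
$$

**Lemma B.3.** *Under the conditions of Lemma B.2, put $v=\|w^\circ\|^2$, $k_3=E[S(w)^3]$ and $R=n^{-2}\sum_tw_t^4$. Then $k_3^2\le CvR$ and*

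$$
\big|Ee^{\mathrm ixS(w)}-e^{-vx^2/2-\mathrm ik_3x^3/6}\big|\le CRx^4e^{-cx^2}+Ce^{-cn/m}.
$$

**Lemma B.4.** *For admissible $W$ and $|x|\le c/\delta_n$,*

$$
\big|E\cos(xS(W))-Ee^{-x^2\|W^\circ\|^2/2}\big|\le C\mathcal E(x).
$$

**Lemma B.5.** *For all real $x$:*

1. *$G(x,x)\le C(\eta^2x^2e^{-cx^2}+\eta^4)$.*
2. *If $E\xi_t^6\le K$, then $|A_0(x)-\kappa x^4e^{-x^2/2}/24|\le C(\eta^{3/2}x^2e^{-cx^2}+\eta^4)$.*
3. *Under the conditions of Theorem 2.4(3), $G(x,x)-A_0(x)^2\le C(\eta^3x^2e^{-cx^2}+\eta^4)$.*

### B.3 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** We use only that $W$ has the dependency graph of $\xi$, bounded fourth moments, and $E\|W^\circ\|^2\ge3/4$. Since $Ep_b(W)^4\le Eq_b(W)^4\le C$, the Paley–Zygmund inequality, applied with a uniformly chosen index, gives

$$
n^{-1}\sum_b\Pr\{p_b(W)\ge3/4\}\ge5c_1
$$

for some $c_1>0$.

Put $\Lambda=n^{-1}\sum_t|W_t|^{1/2}$, and choose a constant $C_1\ge E\Lambda+1$. The summands have bounded eighth moments, so (A.2) gives $\Pr(\Lambda>C_1)\le C\eta^4$.

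Let $W^b$ agree with $W$ on $\{t:|t-b|\le L\}$ and vanish elsewhere. Put $r_b=q_b(W-W^b)$, so that $|p_b(W)-p_b(W^b)|\le r_b$. By (A.1) and subadditivity of the square root,

$$
n^{-1}\sum_br_b^{1/2}\le CL^{-1/2}\Lambda,\qquad n^{-1}\sum_bq_b(W)^{1/2}\le C\Lambda .
$$

We can therefore fix constants $L$ and $C_2$ such that the proportion of indices with $r_b>1/4$ or $q_b(W)>C_2$ is at most $c_1\Lambda/C_1$.

The proportion of indices with $p_b(W^b)\ge1/2$ then has mean at least $4c_1$. The corresponding indicators have a dependency graph with degrees less than $(2L+1)^2D$. By (A.2) with $p=8$, this proportion is at least $3c_1$ with probability $1-O(\eta^4)$. If also $\Lambda\le C_1$, then at least $2c_1n$ indices satisfy $p_b(W)\ge1/4$ and $q_b(W)\le C_2$. ∎

**Proof of Lemma B.2.** Write $S=S(w)$. Suppose $0<x^2\le c_2n$, where $c_2$ is a small constant chosen below.

Cut $[n]$ into consecutive segments of length $4m$, the last possibly shorter. There are at most $n/(2m)$ segments, so at least $c_0n/(8m)$ of them contain $c_0m$ or more good indices. Keep every second one of these. Their enlargements by $2m$ on each side are disjoint. Discard those, at most four, whose enlargement meets the innovations of $Z$. In each remaining segment $j$, choose a set $\mathcal J_j$ of

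$$
r=\min\{\lceil c_0m\rceil,\lfloor c_2n/x^2\rfloor\}
$$

good indices.

Let $\mathscr G$ be generated by the innovations outside $\bigcup_j\mathcal J_j$. Let $S_j$ be the part of $S$ with indices at distance less than $m$ from segment $j$, and put $\phi_j=E[e^{\mathrm ixS_j}\mid\mathscr G]$. Both $Z$ and $S-\sum_jS_j$ are $\mathscr G$-measurable. The variables $S_j$ and $\phi_j$ depend only on the innovations in the $j$th enlargement. Hence

$$
|E[Ze^{\mathrm ixS}]|\le E|Z|\prod_j\|\phi_j\|_2 . \tag{B.2}
$$

Let $S'$ be obtained from $S$ by redrawing the innovations in $\mathcal J_j$, and put $\Theta=S-E[S\mid\varepsilon_b,\,b\notin\mathcal J_j]$. Then

$$
\|\phi_j\|_2^2=E\cos\{x(S-S')\},\qquad E(S-S')^2=2E\Theta^2,\qquad\|S-S'\|_4\le2\|\Theta\|_4 .
$$

For $b\in\mathcal J_j$ we have $\mathcal P_b\Theta=\mathcal P_bS$, so $E\Theta^2\ge c_0^2r/n$. Revealing the innovations in $\mathcal J_j$ one at a time writes $\Theta$ as a sum of $r$ martingale differences, each with $L^4$ norm at most $1/(c_0\sqrt n)$. Burkholder's inequality gives $E\Theta^4\le Cr^2/n^2$. For small $c_2$,

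$$
\|\phi_j\|_2^2\le1-\frac{c_0^2rx^2}n+\frac{Cr^2x^4}{n^2}\le\exp\Big(-\frac{c_0^2rx^2}{2n}\Big).
$$

There are at least $c_0n/(16m)-4$ factors in (B.2). Since $rx^2/n\le c_2$ and $rx^2/m\ge c\min(x^2,n/m)$, the result follows. ∎

**Proof of Lemma B.3.** For $\iota=(t,j)$ with $2^j\le m$, put $Y_\iota=n^{-1/2}w_tV_{t,j}$, so that $S=S(w)=\sum_\iota Y_\iota$. The variable $Y_\iota$ depends only on the innovations in $I_\iota=\{b:|b-t|<2^j\}$. Call two indices, possibly equal, *adjacent* if their intervals meet. A *chain* is a sequence of indices in which each entry after the first is adjacent to an earlier one.

*Step 1: counting chains.* We claim that

$$
\sum_{\text{chains }(\iota_1,\dots,\iota_4)}\ \prod_{i=1}^4\|Y_{\iota_i}\|_4\le CR . \tag{B.3}
$$

Fix the levels $j_1,\dots,j_4$ and a spanning tree of adjacencies. An edge between levels $j$ and $j'$ permits at most $4\cdot2^{j+j'}$ values of $t-t'$. Each vertex has degree at most three, so there are at most $64\prod_i8^{j_i}$ choices of the offsets $t_i-t_1$. For each choice, Hölder's inequality gives $n^{-2}\sum_{t_1}\prod_i|w_{t_i}|\le R$. Summing over levels and trees bounds the left side of (B.3) by $CR(\sum_j8^j\vartheta_j)^4$.

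*Step 2: a differential equation.* Put $f(x)=Ee^{\mathrm ixS}$, and $S_z=\sum_\iota z_\iota Y_\iota$ for coefficients $z_\iota\in[0,1]$. Given a chain of length at most four, let $\mathcal N$ be the set of indices adjacent to one of its entries. A *term* of the chain is an expression $\theta E[Ze^{\mathrm ixS_z}]$ in which:

- $Z$ is the product of the $Y_{\iota_i}$ over a subset of the positions;
- $\theta$ does not depend on $x$, and $|\theta|$ is at most the product of $\|Y_{\iota_i}\|_4$ over the other positions;
- $z_\iota=1$ for $\iota\notin\mathcal N$.

Let $z^0$ be the indicator of the complement of $\mathcal N$. Then $Z$ is independent of $S_{z^0}$. For a chain of length at most three, interpolating from $z^0$ to $z$, and from $z^0$ to the all-ones vector, gives

$$
E[Ze^{\mathrm ixS_z}]=E[Z]f(x)+\mathrm ix\sum_{\iota\in\mathcal N}\int_0^1\Big\{z_\iota E\big[ZY_\iota e^{\mathrm ixS_{z^0+s(z-z^0)}}\big]-E[Z]\,E\big[Y_\iota e^{\mathrm ixS_{z^0+s(1-z^0)}}\big]\Big\}ds .
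$$

After multiplication by $\theta$, both expressions in braces are terms of the chain extended by $\iota$.

Start from $f'(x)=\mathrm i\sum_\iota E[Y_\iota e^{\mathrm ixS}]$ and apply this identity three times. The result is

$$
f'(x)=P(x)f(x)+\varrho(x).
$$

Here $P$ is a polynomial of degree at most two. The remainder $\varrho(x)$ is $x^3$ times a sum, over chains of length four, of at most eight averages of terms.

In each such term, $Ze^{\mathrm ix(S_z-S)}$ involves only indices adjacent to the first three entries of the chain. It thus depends on at most $10m$ consecutive innovations. Lemma B.2 and (B.3) give

$$
|\varrho(x)|\le CR|x|^3\exp\{-c\min(x^2,n/m)\}.
$$

In particular, $P$ is the second-order Taylor polynomial of $f'/f$ at zero, so $P(x)=-vx-\mathrm ik_3x^2/2$. Solving the equation and using $v\ge c_*$, we find for $x^2\le n/m$ that

$$
\big|f(x)-e^{-vx^2/2-\mathrm ik_3x^3/6}\big|\le CR\int_0^{|x|}s^3e^{-v(x^2-s^2)/2-cs^2}ds\le CRx^4e^{-cx^2}.
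$$

For $x^2>n/m$, both functions on the left are at most $Ce^{-cn/m}$ in modulus, by Lemma B.2 and $v\ge c_*$.

*Step 3: the third moment.* Put $M_b=\mathcal P_bS$. The martingale property gives

$$
k_3=3\operatorname{Cov}\Big(S,\sum_bM_b^2\Big)-2\sum_bEM_b^3 .
$$

By the Cauchy–Schwarz and Young inequalities,

$$
\Big(\sum_bEM_b^3\Big)^2\le v\sum_bEM_b^4\le vn^{-2}\sum_bq_b(w)^4\le CvR .
$$

Next, $\sum_bM_b^2$ is the sum over adjacent pairs $(\iota,\iota')$ of $Z_{\iota\iota'}=\sum_b(\mathcal P_bY_\iota)(\mathcal P_bY_{\iota'})$. This variable depends only on the innovations in $I_\iota\cup I_{\iota'}$. The Cauchy–Schwarz and Burkholder inequalities give $\|Z_{\iota\iota'}\|_2\le C\|Y_\iota\|_4\|Y_{\iota'}\|_4$. Two such variables are independent unless their four indices can be ordered into a chain. Thus $\operatorname{Var}(\sum_bM_b^2)\le CR$ by (B.3), and $k_3^2\le CvR$. ∎

**Proof of Lemma B.4.** For Gaussian $V$ the two expectations are equal. Otherwise, let $m$ be the power of two in $[n^{4/5},2n^{4/5})$, and put $\widetilde V_t=E[V_t\mid\mathscr F_{t,m}]$. This sequence has range $m$ and satisfies Assumption 3. Let $\widetilde S(w)$ be its weighted sum. The variables $V_{t,j}$ and $V_{s,j}$ are independent when $|t-s|\ge2^{j+1}$, so

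$$
\|S(w)-\widetilde S(w)\|_2\le C\frac{\|w\|}{\sqrt n}\sum_{2^j>m}2^{j/2}\vartheta_j\le Cm^{-5/2}\frac{\|w\|}{\sqrt n}\le Cn^{-2}\frac{\|w\|}{\sqrt n}.
$$

The functions $\cos s$ and $e^{-s^2/2}$ are Lipschitz. Replacing $V$ by $\widetilde V$ therefore changes each expectation in the lemma by at most $C|x|n^{-2}\le Cn^{-3/2}$. It also leaves $E\|W^\circ\|^2\ge3/4$, so Lemma B.1 applies to $\widetilde V$. We may thus assume that $V$ has range $m$.

Condition on $W=w$. Vectors that are not regular contribute $O(\eta^4)$. For regular $w$, the bound $k_3^2\le CvR$ gives

$$
\big|\operatorname{Re}e^{-vx^2/2-\mathrm ik_3x^3/6}-e^{-vx^2/2}\big|\le k_3^2x^6e^{-vx^2/2}\le CRx^4e^{-cx^2}.
$$

Combine this with Lemma B.3 and average over $W$, using $ER\le C/n$ and $e^{-cn/m}\le Cn^{-3/2}$. ∎

**Proof of Lemma B.5.** For $j\in\{1,2\}$, $u\ge-j$ and $1\le k\le6$,

$$
\Big|e^{-x^2(j+u)/2}-e^{-jx^2/2}\sum_{i<k}\frac{(-x^2u/2)^i}{i!}\Big|\le Cx^2e^{-cx^2}|u|^k+C\,\mathbf 1\{j+u<c_*\}. \tag{B.4}
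$$

If $j+u\ge c_*$, this is Taylor's theorem. Otherwise $|u|\le2$, and the left side is bounded.

(1). By (B.1), $G(x,x)\le4e^{-c_*x^2/2}+C\eta^4$. This suffices when $x^2\ge(8/c_*)\log(1/\eta)$. We may therefore assume $\eta\le e^{-c_*x^2/8}$.

Put $g(y)=e^{-x^2\|y\|^2/2}-e^{-x^2/2}$, so that $|g|\le1$. By (A.3), (B.1) and (B.4),

$$
\int g^4d\mu\le\int g^2d\mu\le C\eta e^{-cx^2}.
$$

We bound the first four terms of (A.5), using that $\nu$ integrates quadratic polynomials to zero. By (B.4) with $k=2$,

$$
|A_0(x)|\le C(\eta x^2e^{-cx^2}+\eta^4).
$$

For $k=1,2$ we have $A_k(x)=\int y^{\otimes k}g\,d\nu$. In general, $\|\int y^{\otimes k}g\,d\nu\|^2=\iint\beta^kg(y)g(z)\,d\nu\,d\nu$. The Cauchy–Schwarz and Hölder inequalities give

$$
\begin{aligned}
\|A_1(x)\|^2&\le\Big|\int yy^\top d\mu\Big|\int g^2d\mu,\\
\|A_2(x)\|^2&\le\Big(\iint\beta^4d\mu\,d\mu\Big)^{1/2}\int g^2d\mu,\\
\|A_3(x)\|^2&\le2e^{-x^2}\tau^2+2\Big(\iint\beta^4d\mu\,d\mu\Big)^{3/4}\Big(\int g^4d\mu\Big)^{1/2}.
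\end{aligned}
$$

By (A.3) and (A.4), each right side is at most $C\eta^2e^{-cx^2}$.

The terms with $k\ge4$ sum to

$$
\iint e^{-x^2(\|y\|^2+\|z\|^2)/2}\Big\{e^{x^2\beta}-\sum_{k\le3}\frac{(x^2\beta)^k}{k!}\Big\}d\nu\,d\nu .
$$

The integrand is at most one in absolute value. The expression in braces is at most $x^8\beta^4\max(1,e^{x^2\beta})$ in absolute value, and $\|y-z\|^2\le2(\|y\|^2+\|z\|^2)$. The integrand is thus also bounded by $x^8\beta^4e^{-x^2\|y-z\|^2/4}$. By (A.3) and (B.1), the integral is at most $C(\eta^2x^8e^{-cx^2}+\eta^4)$. Adding the bounds proves the first result.

(2). Apply (B.4) with $j=1$, $u=\alpha$ and $k=3$. Then use $\int\alpha^2d\nu=\kappa/3$, $\int|\alpha|^3d\mu\le C\eta^{3/2}$ and (B.1).

(3). We have

$$
G(x,x)-A_0(x)^2=\iint\Big\{e^{-x^2(2+\alpha+\alpha'-2\beta)/2}-e^{-x^2(2+\alpha+\alpha')/2}\Big\}d\nu\,d\nu .
$$

Apply (B.4) with $j=2$ and $k=6$ to both exponentials. By (A.3) and (B.1), the remainders contribute at most $C(\eta^3x^2e^{-cx^2}+\eta^4)$. What remains is a linear combination, with coefficients $O(x^2e^{-cx^2})$, of the integrals

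$$
\iint\beta^{i}\alpha^{j}\alpha'^{\,k}\,d\nu\,d\nu,\qquad i\ge1,\quad i+j+k\le5 .
$$

We show that each is $O(\eta^3)$. For odd $i$ the integral vanishes by symmetry. For $i=2$ and $jk=0$ it vanishes because the integrand is quadratic in $y$ or in $z$. This leaves $\beta^2\alpha\alpha'$, $\beta^4$ and monomials of total degree five.

Under each of the four product laws that make up $\nu\otimes\nu$, the variables $\alpha,\alpha',\beta$ are centred. Their joint cumulants of order $r\le5$ are $O(\eta^{r-1})$. Indeed, split each variable by lags as in (A.3). For fixed lags, a cumulant of $r$ summands vanishes unless their index pairs are connected through overlaps or edges of the dependency graph. This leaves at most $CnD^{r-1}$ bounded terms, each carrying the factor $n^{-r}$. The sum over lags converges by (A.1).

Consequently all moments of degree five are $O(\eta^3)$, and

$$
E[\beta^2\alpha\alpha']=E[\beta^2]E[\alpha\alpha']+2E[\beta\alpha]E[\beta\alpha']+O(\eta^3),\qquad E[\beta^4]=3(E[\beta^2])^2+O(\eta^3).
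$$

By independence and centring, $E[\alpha\alpha']=E[\beta\alpha]=0$. Finally, $E[\beta^2]$ is the same under all four product laws, so its contribution cancels in $\nu\otimes\nu$. ∎
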